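# Exponentially decaying sensitivity does not guarantee separable approximation in the gradient norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decaying sensitivity yields separable approximations of an optimal value function, but feedback laws are computed from its gradient. We construct smooth functions on graphs of degree at most 12 whose sensitivity decays exponentially, uniformly in the network size. Once the network is large compared with $d$, their gradient has a fixed positive distance from that of every $d$-separable function, in the maximum norm over states and agents. They are optimal value functions for integrator agents, with either uniform exponentially decaying cost couplings or size-dependent nearest-neighbor data. The construction also shows that Sullivan's approximation theorem for Gibbs interactions fails on the group $SL_3(\mathbb F_2[T])$.

## I. INTRODUCTION

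A common route to feedback laws for large networks is to approximate the optimal value function $V$ and then differentiate the approximation. Sperl, Saluzzi, Grüne, and Kalise [1] showed that $V$ is close to a sum of low-dimensional functions if the sensitivity between agents decays with their graph distance. Refined error bounds appear in [2]. Spatial decay has been proved for linear quadratic problems in [3], [4], and for perturbations of the zero solution of certain nonlinear problems in [5]. The separable approximation bounds in [1], [2] concern the values of $V$. We ask whether decaying sensitivity also provides a separable function whose gradient gives every agent nearly the correct control.

Our main result is that in general it does not, even under exponential decay. In our examples, $V$ has separable approximations with exponentially small error per agent, and the optimal feedback has local approximations with exponentially small error. Yet no separable function of fixed order has a gradient uniformly close to that feedback on large networks. The error is measured for the worst agent and state. The stage costs either have uniform exponentially decaying couplings, or couple only neighbors and have data that depend on the network size.

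The closest earlier result belongs to the theory of Gibbs measures. Sullivan [6] proved that continuous shift-invariant energy differences on $\mathbb Z^D$ can be approximated by finite-range interactions, uniformly over single-site changes. Barbieri, Gómez, Marcus, Meyerovitch, and Taati [7, Section 5] extended this to certain constrained configuration spaces. We show that Sullivan's theorem fails on another group, which to our knowledge is the first such example. There is also an analogous question for linear operators, where quasi-locality implies approximability by banded operators under property A [8] but not on expanders [9]. Our obstruction is different, since it does not occur for quadratic $V$ on any graph.

The algebraic part of the proof adapts ideas from the work on strong property (T) and the approximation property by Lafforgue [10] and Lafforgue and de la Salle [11]. We use them in the form of Oppenheim's products of six averaging operators [12]. The new step is to turn the resulting operator estimates into nonlinear potentials whose long-range gradients cancel.

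*Notation.* We write $[s]=\{1,\dots,s\}$, $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$-norm, and $\|\cdot\|$ for the spectral norm. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$, and $\langle\cdot,\cdot\rangle$ is always the real inner product. The letter $C$ denotes absolute constants that may change from line to line.

Section II states the question, and Section III collects cases with a positive answer. Section IV constructs the potentials used for the main theorem in Section V. Section VI gives the control problems and the result on Gibbs interactions.

## II. PRELIMINARIES

### A. Optimal Control Problem

Let $\mathcal G$ be a connected undirected graph on $[s]$, and let $\mathcal B_l(j)$ be the ball of radius $l$ around $j$. Agent $j$ has a state $x_j\in\mathbb R^{n_j}$ and a control $u_j$. Put $n=\sum_j n_j$ and $\Omega=[-1,1]^n$. The undiscounted continuous-time optimal control problem (OCP) of [1] is
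$$
V(x_0)=\inf_u\int_0^\infty\sum_{j=1}^s\ell_j(x,u)\,dt,\qquad \dot x_j=f_j(x,u),\quad x(0)=x_0, \tag{1}
$$
where $f_j$ and $\ell_j$ depend only on the agents in $\mathcal B_1(j)$. As in [2], the approximation problem makes sense for any function $V$, and we treat it in this generality until Section VI.

**Definition 1.** A function $\Psi$ is *$d$-separable* if it is a sum of at most $n$ locally Lipschitz terms, each depending on at most $d$ coordinates. It has *range $l$* if it is a finite sum of locally Lipschitz terms, each depending only on the agents in one ball $\mathcal B_l(j)$.

The first notion is that of [1], with enough regularity to take gradients almost everywhere. For $S\subset[s]$, let $x_S$ agree with $x$ on $S$ and vanish elsewhere. Let $\Pi^j$ set the first $j$ substates to zero. The approximation of [1] is
$$
\Psi_l(x)=V(0)+\sum_{j=1}^s\Big(V(\Pi^{j-1}x_{\mathcal B_l(j)})-V(\Pi^{j}x_{\mathcal B_l(j)})\Big). \tag{2}
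$$
It has range $l$.

### B. Problem Formulation

Write $\nabla_j$ for the gradient with respect to $x_j$. We use a strong form of decaying sensitivity.

**Assumption 1.** The function $V$ is $\mathcal C^1$, and there is a decreasing function $\gamma$ with $\gamma(l)\to0$ such that
$$
|\nabla_jV(x)-\nabla_jV(y)|\le\gamma(l)
$$
for all $j\in[s]$, all integers $l\ge0$, and all $x,y\in\Omega$ that agree on $\mathcal B_l(j)$.

Integration in $x_j$ gives the decay assumption of [1] on $\Omega$, and hence
$$
|V(x)-\Psi_l(x)|\le\gamma(l)\sum_j|x_j|.
$$

If $\dot x_j=u_j$ and the control cost is $\frac12|u_j|^2$, the optimal feedback is $u_j=-\nabla_jV$. Replacing $V$ by $\Psi$ then causes the worst-case control error
$$
\|\nabla V-\nabla\Psi\|_\Omega:=\max_{j}\ \operatorname*{ess\,sup}_{x\in\Omega}|\nabla_jV(x)-\nabla_j\Psi(x)|.
$$

Fix $\gamma$, a tolerance, and bounds on the degree and on the $n_j$. Our question is whether some $d$-separable $\Psi$ meets this tolerance, with $d$ independent of $s$. The local vector field with components $\nabla_jV(x_{\mathcal B_l(j)})$ has error at most $\gamma(l)$, but it need not be a gradient.

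## III. SEPARABLE APPROXIMATION IN THE GRADIENT NORM

The following elementary bounds show what a counterexample has to avoid. Part (c) is the averaging argument behind Sullivan's theorem.

**Proposition 2.** Let Assumption 1 hold.

(a) If every ball $\mathcal B_l(j)$ contains at most $b_l$ agents, then $\|\nabla V-\nabla\Psi_l\|_\Omega\le2b_l\gamma(\lfloor l/2\rfloor)$.

(b) If $V(x)=x^\top Px$ with $P$ symmetric, some $\Psi$ of range $l$ satisfies $\|\nabla V-\nabla\Psi\|_\Omega\le\gamma(l)$.

(c) Suppose a random partition of $[s]$ into sets of diameter at most $R$ splits each $\mathcal B_l(j)$ with probability at most $p$. Then some $\Psi$ of range $R$ satisfies $\|\nabla V-\nabla\Psi\|_\Omega\le\gamma(l)+p\gamma(0)$.

*Proof.* (a) Fix $i$ and put $F=\nabla_iV$ and $h=\lfloor l/2\rfloor$. By (2),
$$
\nabla_i\Psi_l=F(\Pi^{i-1}x_{\mathcal B_l(i)})+\sum_{j<i,\ j\in\mathcal B_l(i)}\Big(F(\Pi^{j-1}x_{\mathcal B_l(j)})-F(\Pi^jx_{\mathcal B_l(j)})\Big).
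$$
If each $\mathcal B_l(j)$ is replaced by $\mathcal B_l(i)$, the right-hand side telescopes to $F(x_{\mathcal B_l(i)})$, which is within $\gamma(l)$ of $F(x)$. Each replacement costs at most $2\gamma(h)$. Indeed, if $\operatorname{dist}(i,j)>h$, the old and the new summand both have norm at most $\gamma(h)$. Otherwise, both balls contain $\mathcal B_h(i)$.

(b) Delete the blocks of $P$ that couple agents at distance greater than $l$. The resulting quadratic form satisfies $\nabla_j\Psi(x)=\nabla_jV(x_{\mathcal B_l(j)})$.

(c) Let $\Psi(x)$ be the expectation of $\sum_SV(x_S)$, summed over the parts. Then $\nabla_j\Psi(x)=\mathbb E\,\nabla_jV(x_{S(j)})$, where $S(j)$ is the part containing $j$. ∎

Part (c) applies to grids of fixed dimension, using randomly shifted cubes, and to trees, using randomly shifted bands of levels. On these graphs every decay rate suffices. In particular, exponential growth of the neighborhoods is not by itself an obstruction.

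## IV. POTENTIALS FOR A ROTATION FIELD

We consider agents with $x_j\in\mathbb C$ and a vector field $x\mapsto\mathrm iMx$, where $M$ is a local average. When a locally constant state is rotated, this field does positive work on each agent, whereas the gradient of a separable function does no net work. In this section we construct networks on which the field is nevertheless uniformly close to a gradient with exponentially decaying sensitivity.

### A. Linear Fields with Small Spectral Norm

The first lemma is useful when a matrix has small spectral norm but absolute row sums of order one. Its proof combines dyadic chaining, as in the Rademacher–Menshov theorem, with the usual construction of a potential by minimizing over paths.

**Lemma 3.** For every $\Theta\in\mathbb R^{m\times m}$ there is $W\in\mathcal C^\infty(\mathbb R^m)$ such that, on $[-1,1]^m$, every coordinate of $\nabla W(x)-\Theta x$ has absolute value at most
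$$
\kappa:=2\|\Theta\|(\log_2m+5).
$$

*Proof.* Let $\omega=\langle\Theta x,dx\rangle$. The integral of $\omega$ around a triangle with consecutive sides $v,w$ equals $\frac12(\langle\Theta v,w\rangle-\langle\Theta w,v\rangle)$. Its absolute value is at most $\|\Theta\||v||w|$.

Take a closed polygon in $[-1,1]^m$ of $\ell^1$-length $L$, parametrized by this length. An increment $v$ over a parameter interval of length $h$ satisfies
$$
|v|^2\le\min\{h^2,2h,4m\}.
$$
Consider the inscribed polygons with mesh $h=2^{-p}L$, $p\ge0$. The first is a point, and their integrals converge to $\oint\omega$. Passing from mesh $2h$ to mesh $h$ adds $L/(2h)$ triangles. Hence
$$
\Big|\oint\omega\Big|\le\|\Theta\|L\sum_{h=2^{-p}L}\min\Big\{\frac h2,1,\frac{2m}h\Big\}\le\|\Theta\|L(\log_2m+5).
$$
Here the terms with $h\le2$ sum to at most 2, as do those with $h\ge2m$, and at most $\log_2m+1$ terms remain. By scaling, $|\oint\omega|\le\kappa L$ for closed polygons in $[-2,2]^m$.

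Let $W_0(x)$ be the infimum of $\int\omega+\kappa L$ over polygonal paths from $0$ to $x$ in $[-2,2]^m$. Closing each path by a segment shows that the infimum is finite. Appending a segment gives
$$
\Big|W_0(y)-W_0(x)-\int_{[x,y]}\omega\Big|\le\kappa|y-x|_1 .
$$
Thus $W_0$ is Lipschitz on $[-2,2]^m$ and satisfies the required bound almost everywhere there. Extend it by zero and convolve with an even mollifier supported in $(-\frac12,\frac12)^m$. This averaging preserves the linear field $\Theta x$, so the bound holds on $[-1,1]^m$. ∎

### B. The Graphs

Let $\Gamma=SL_3(\mathbb F_2[T])$. For an off-diagonal position $\alpha\in\{12,13,21,23,31,32\}$, let $e_\alpha(p)$ be the identity matrix with the additional entry $p$ at $\alpha$. We write $\operatorname{len}$ for word length with respect to the twelve involutions $e_\alpha(1)$ and $e_\alpha(T)$.

Let $k$ be even, let $f\in\mathbb F_2[T]$ be irreducible of degree $k$, and put
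$$
\mathbb F=\mathbb F_2[T]/(f),\qquad G=SL_3(\mathbb F).
$$
We use the same symbols for elements of $\Gamma$ and their images in $G$. Since $3$ divides $2^k-1$, the center of $G$ is $Z=\{I,z,z^2\}$, where $z$ is a scalar matrix of order three.

The graph $\mathcal G_k$ is the Cayley graph of $G/Z$, with edges given by right multiplication by the twelve generators. It has degree at most 12 and $s\le2^{8k}$ vertices. The first estimate below is a standard distortion bound; compare [13].

**Lemma 4.** If $\deg p\le m$, then $\operatorname{len}(e_\alpha(p))\le C(m+1)$. The graph $\mathcal G_k$ has diameter at most $Ck$. In $G$ we have $\operatorname{len}(z^{\pm1})\ge k/2$.

*Proof.* By symmetry, take $\alpha=13$. The matrix $A=\left(\begin{smallmatrix}T&1\\1&0\end{smallmatrix}\right)$ satisfies $A+A^{-1}=TI$. Thus $p(T)I=\sum_{|i|\le m}c_iA^i$ with $c_i\in\mathbb F_2$. Placed in the upper left corner of a $3\times3$ matrix, $A$ equals $e_{12}(T)e_{12}(1)e_{21}(1)e_{12}(1)$. Conjugation by it acts on the matrices $e_{13}(v_1)e_{23}(v_2)$ as $v\mapsto Av$. Therefore
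$$
e_{13}(p)=\prod_{i=-m}^mA^ie_{13}(c_i)A^{-i}.
$$
Canceling adjacent powers of $A$ gives the first claim. The second follows because, by Gaussian elimination, every element of $G$ is a product of at most $C$ elementary matrices.

A word of length $L$ has entries of degree at most $L$. If it represents $z^{\pm1}$, a diagonal entry $p$ satisfies $f\mid p^2+p+1$. This polynomial is nonzero, so $2L\ge k$. ∎

With $\zeta=e^{2\pi\mathrm i/3}$, the state space is
$$
\mathcal H=\{x\colon G\to\mathbb C\mid x(zg)=\zeta x(g)\text{ for all }g\}.
$$
Choose coset representatives $g_1,\dots,g_s$ and set $x_j=x(g_j)$. This identifies $\mathcal H$ with $\mathbb R^n$, $n=2s$, and
$$
\langle x,y\rangle=\tfrac13\operatorname{Re}\sum_{g\in G}x(g)\overline{y(g)}.
$$
The formula $(\pi(h)x)(g)=x(gh)$ defines a unitary representation with $\pi(z)=\zeta I$. We extend $\pi$ linearly to finitely supported real measures on $\Gamma$, which we multiply by convolution.

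### C. A Telescoping Sequence of Averages

Let $X_\alpha^a$ be the uniform probability measure on the subgroup $\{e_\alpha(p):\deg p\le a\}$. It acts as an orthogonal projection in every unitary representation.

Call $(\alpha_1,\alpha_2,\alpha_3)$ a *Heisenberg triple* if it or its reverse has the form $(ij,il,jl)$ with $\{i,j,l\}=\{1,2,3\}$. Then $e_{\alpha_2}$ commutes with $e_{\alpha_1}$ and $e_{\alpha_3}$, and
$$
e_{\alpha_1}(p)e_{\alpha_3}(q)=e_{\alpha_3}(q)e_{\alpha_1}(p)e_{\alpha_2}(pq).
$$
Consequently,
$$
X_{\alpha_1}^aX_{\alpha_2}^{a+b}X_{\alpha_3}^b=X_{\alpha_3}^bX_{\alpha_2}^{a+b}X_{\alpha_1}^a \tag{3}
$$
is the uniform measure on a subgroup $H$ of order $2^{2(a+b)+3}$.

**Lemma 5.** For a Heisenberg triple and $1\le c\le a+b$, the measure
$$
\theta=X_{\alpha_1}^a\big(X_{\alpha_2}^{c-1}-X_{\alpha_2}^{c}\big)X_{\alpha_3}^b
$$
has norm at most $2^{-N/2}$ in every unitary representation of $H$, where $N=1+\min\{a,b,c,a+b-c\}$.

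*Proof.* It suffices to treat irreducible representations. There $e_{\alpha_2}(v)$ acts as $(-1)^{\lambda(v)}$ for an $\mathbb F_2$-linear functional $\lambda$. Write $X=X_{\alpha_1}^a$ and $Y=X_{\alpha_3}^b$. For $\deg p\le a$ and $\deg q\le b$,
$$
Xe_{\alpha_3}(q)X=Xe_{\alpha_1}(p)e_{\alpha_3}(q)X=(-1)^{\lambda(pq)}Xe_{\alpha_3}(q)X.
$$
This operator therefore vanishes unless $\lambda(pq)=0$ for all such $p$. Averaging over $q$ gives
$$
\|XY\|^2=\|XYX\|\le2^{-\operatorname{rank}B},\qquad B(p,q):=\lambda(pq). \tag{4}
$$

The middle factor of $\theta$ acts as the identity if $\lambda(T^i)=0$ for $i<c$ and $\lambda(T^c)=1$. Otherwise it acts as zero. In the first case, the matrix $(\lambda(T^{i+j}))$ of $B$ vanishes for $i+j<c$ and has $N$ ones on the antidiagonal $i+j=c$. Its rank is thus at least $N$. ∎

For $r\ge1$, define the probability measure
$$
\mu_r=X_{12}^rX_{13}^{2r}X_{23}^r\,X_{21}^rX_{31}^{2r}X_{32}^r.
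$$

**Lemma 6.** (a) The difference $\mu_r-\mu_{r+1}$ is a sum of $8r$ terms $\nu_1\theta\nu_2$ with the following properties:

- $\nu_1$ and $\nu_2$ are probability measures;
- $\theta$ is supported on a subgroup $H$ of order at most $2^{Cr}$, and has norm at most $2^{-r/2}$ in every unitary representation of $H$;
- all elements of $H$ and of the supports of $\nu_1,\nu_2$ have length at most $Cr$.

(b) On $\mathcal H$ we have $\|\pi(\mu_k)\|\le C2^{-k/2}$.

*Proof.* (a) In each of the orderings
$$
(12,13,23,21,31,32),\qquad(23,13,12,32,31,21),
$$
any three consecutive positions form a Heisenberg triple. We describe a product of six averages in either ordering by its degree bounds. For $a\in\{r,r+1\}$, we pass from
$$
(a,\ a+r,\ r,\ r,\ a+r,\ a)\quad\text{to}\quad(a,\ a+r+1,\ r+1,\ r+1,\ a+r+1,\ a) \tag{5}
$$
in $4r$ unit steps. Raise the third entry to $2r$, raise the second by one, and lower the third to $r+1$. Then do the same with the fourth and fifth entries in place of the third and second.

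Each step changes the product by a term $\pm\nu_1\theta\nu_2$, with $\theta$ as in Lemma 5. When the third or fourth entry changes, we have $r<c\le2r$, and the adjacent entries are at least $r$ and $2r$. Hence $N\ge r+1$. When the second or fifth entry changes, we have $c=a+r+1$, and the adjacent entries are $a$ and $2r$. Hence $N=r$.

Apply (5) to $\mu_r$ in the first ordering, with $a=r$. By (3), we may reverse both halves of the result. This gives $(r+1,2r+1,r,r,2r+1,r+1)$ in the second ordering. Apply (5) with $a=r+1$ and reverse both halves again to obtain $\mu_{r+1}$. All entries stay at most $2r+2$, so the bounds on orders and lengths follow from (3) and Lemma 4.

(b) In $G$, every factor of $\mu_k$ becomes the average $X_\alpha$ over all of $e_\alpha(\mathbb F)$. The proof of (4) also applies to the Heisenberg groups over $\mathbb F$. There, either $\lambda=0$ and the two averages commute, or $B$ has rank $k$. Thus any two of $X_{12},X_{23},X_{31}$ have a commutator of norm at most $2\cdot2^{-k/2}$.

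Let $|y|=1$ and $x=\pi(X_{12}X_{23}X_{31})y$. Any of the three factors can be brought to the front by at most two exchanges. Hence every element of the three corresponding subgroups moves $x$ by at most $8\cdot2^{-k/2}$. The other elementary matrices are commutators of such elements, so $z$ is a product of at most $C$ of them. It follows that
$$
\sqrt3\,|x|=|\pi(z)x-x|\le C2^{-k/2}.
$$
Finally, $\mu_k=X_{13}(X_{12}X_{23}X_{31})X_{21}X_{32}$ in $G$. ∎

We now apply Lemma 3 separately to every term of the telescoping sum. Let $\mathbb D$ be the closed unit disc.

**Lemma 7.** For $1\le r_0\le k$ there is $U\in\mathcal C^\infty(\mathbb R^n)$ with
$$
\nabla U(x)=\mathrm i\,\pi(\mu_{r_0})x+\sum_{r=r_0}^kw^r(x), \tag{6}
$$
where $w^r_j$ depends only on the agents in $\mathcal B_{Cr}(j)$, and $|w^r_j|\le Cr^22^{-r/2}$ on $\mathbb D^s$.

*Proof.* Each term in Lemma 6(a) is a convex combination of measures $h_1\theta h_2$, where $h_1,h_2$ are group elements of length at most $Cr$. Fix one of them. For each left coset $D$ of the image of $H$ in $G$, define
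$$
L_Dx=\Big(\big(x(gh_1^{-1})\big)_{g\in D},\ \big(x(gh_2)\big)_{g\in D}\Big)\in\mathbb C^D\times\mathbb C^D
$$
and
$$
\Theta_D(\xi,\eta)=\Big(\big(\mathrm i\textstyle\sum_h\theta(h)\eta(gh)\big)_{g\in D},\ 0\Big).
$$
Then $\|\Theta_D\|\le2^{-r/2}$. Substituting $g\mapsto gh_1$ shows that, for $x,y\in\mathcal H$,
$$
\tfrac13\sum_D\langle\Theta_DL_Dx,L_Dy\rangle=\langle\mathrm i\,\pi(h_1\theta h_2)x,y\rangle .
$$

Let $W_D$ be given by Lemma 3 for $\Theta_D$. The real dimension is at most $2^{Cr}$, so $\kappa\le Cr2^{-r/2}$. For $W=\frac13\sum_DW_D\circ L_D$ we obtain
$$
\nabla W(x)-\mathrm i\,\pi(h_1\theta h_2)x=\tfrac13\sum_DL_D^\top\big(\nabla W_D(L_Dx)-\Theta_DL_Dx\big).
$$
Each $x_j$ occurs exactly six times among the entries of all the $L_Dx$, each time multiplied by a cube root of unity. On $\mathbb D^s$, the $j$th component of the right-hand side thus has norm at most $2\sqrt2\kappa$. Agents occurring in the same $L_Dx$ are at distance at most $Cr$, so this component depends only on $\mathcal B_{Cr}(j)$.

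Averaging over $h_1,h_2$ and summing the $8r$ terms gives, for $r<k$, a function $W_r$ with
$$
\nabla W_r=\mathrm i\,\pi(\mu_r-\mu_{r+1})x+w^r, \tag{7}
$$
where $w^r$ has the stated properties.

For $r=k$, apply Lemma 3 to $\mathrm i\,\pi(\mu_k)$ on $\mathbb R^n$. By Lemma 6(b) and $n\le2^{8k+1}$, we get $\nabla W_k=\mathrm i\,\pi(\mu_k)x+w^k$ with $|w^k_j|\le Ck2^{-k/2}$. The locality condition holds because the diameter is at most $Ck$. Set $U=\sum_{r=r_0}^kW_r$. ∎

## V. FAILURE OF SEPARABLE APPROXIMATION

**Theorem 8.** There are absolute constants $C,c_0,k_0>0$ and $\rho\in(0,1)$ with the following property. For every even $k\ge k_0$ there is a function $V\in\mathcal C^\infty(\mathbb R^n)$ of two-dimensional agents on $\mathcal G_k$ such that:

1. $V(0)=0$ and $|\nabla_jV(x)-x_j|\le\frac12|x_j|$ for all $x$ and $j$.
2. Assumption 1 holds on all of $\mathbb R^n$ with $\gamma(l)=C\rho^l$.
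3. If $\Psi$ has range $l<k/12$, or if $\Psi$ is $d$-separable and $k\ge k_02^{7d^2}$, then
$$
\|\nabla V-\nabla\Psi\|_\Omega\ge c_0.
$$

*Proof.* Fix $r_0$ so large that the bounds $Cr^22^{-r/2}$ in Lemma 7, summed over all $r\ge r_0$, total at most $1/8$. Let $R_0\ge1$ be an integer bounding the word length on the support of $\mu_{r_0}$, and take $k_0>\max\{r_0,6R_0\}$.

Choose a smooth $\chi\colon\mathbb R\to[0,1]$ that is supported in $(\frac14,1)$ and equals 1 near $\frac12$. For $\xi\in\mathbb C$, put $\sigma(\xi)=\chi(|\xi|)\xi$, and let $\varepsilon=1/(16\max\|D\sigma\|)$. With $U$ from Lemma 7, define
$$
V(x)=\tfrac12|x|^2+\varepsilon\big(U(\sigma(x_1),\dots,\sigma(x_s))-U(0)\big). \tag{8}
$$

By (6), $|\nabla_jU|\le2$ on $\mathbb D^s$. Thus $|\nabla_jV-x_j|\le1/8$, and this difference vanishes unless $\frac14<|x_j|<1$. This proves 1.

If $x$ and $y$ agree on $\mathcal B_l(j)$ with $l\ge R_0$, only the terms $w^r_j$ with $Cr>l$ contribute to $\nabla_jV(x)-\nabla_jV(y)$. Their sum is exponentially small in $l$. For $l<R_0$, the difference has norm at most $1/4$. This proves 2.

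For 3, we first find an integer $R$ with $R_0\le R<k/6$ and a set $E$ of at most $s/7$ agents such that the following holds:

(∗) No two agents outside $E$ that occur in the same term of $\Psi$ have a distance in $(R,2R]$.

If $\Psi$ has range $l<k/12$, take $R=\max\{R_0,2l\}$ and $E=\emptyset$. If $\Psi$ is $d$-separable, at most $n\binom d2\le sd^2$ pairs of agents share a term. The intervals $(R,2R]$ with $R=2^mR_0$, $0\le m<7d^2$, are disjoint. One of them therefore contains the distances of at most $s/7$ pairs. Put one agent from each of these pairs into $E$.

For $j\notin E$, define the state $x^j\in\mathcal H$ by
$$
x^j(g_jh)=\tfrac12\qquad\text{if }\operatorname{len}(h)\le R\text{ and }g_jhZ\notin E,
$$
and let it vanish at all agents outside $\mathcal B_R(j)\setminus E$. Since $3R<k/2$, Lemma 4 shows that the identity is the only element of $Z$ of length at most $3R$. In particular, $x^j$ is well defined.

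If $i,j\notin E$ and $\operatorname{dist}(i,j)\le R$, then $x^i$ and $x^j$ agree on $\mathcal B_R(i)\cap\mathcal B_R(j)$ up to one common cube root of unity. To see this, represent $i$ by $g_jh_0$ with $\operatorname{len}(h_0)\le R$. An agent in the intersection has representatives $g_jh$ and $g_jh_0h'$, with $h,h'$ of length at most $R$. They coincide, because $h^{-1}h_0h'\in Z$ has length at most $3R$.

For smooth $F$, consider the total work
$$
\mathcal I(F)=\sum_{j\notin E}\frac1{2\pi}\int_0^{2\pi}\big\langle\nabla_jF(e^{\mathrm i\tau}x^j),\ \mathrm ie^{\mathrm i\tau}x^j_j\big\rangle\,d\tau .
$$
It is linear in $F$ and satisfies
$$
|\mathcal I(F)|\le\tfrac s2\|\nabla F\|_\Omega. \tag{9}
$$
All states used lie in the interior of $\Omega$. Mollification preserves the variables of each term of $\Psi$, and $\nabla V$ is continuous. We may therefore assume that these terms are smooth.

Let $F$ be a term of $\Psi$, depending on the agents in $S$. By (∗) and the triangle inequality, having distance at most $R$ is an equivalence relation on $S\setminus E$. Fix a class $S'$. For $j\in S'$, the restrictions of the $x^j$ to $S$ are supported on $S'$ and equal one vector $y$ up to cube roots of unity. Shifting $\tau$ removes these factors. Hence $S'$ contributes
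$$
\frac1{2\pi}\int_0^{2\pi}\frac d{d\tau}F(e^{\mathrm i\tau}y)\,d\tau=0
$$
to $\mathcal I(F)$. Summing over classes and terms gives $\mathcal I(\Psi)=0$.

It remains to estimate $\mathcal I(V)$. Let $p_j=\mu_{r_0}(\{h:g_jhZ\in E\})$. Since right multiplication permutes the agents, $\sum_jp_j=\#E$. Since $R\ge R_0$,
$$
(\pi(\mu_{r_0})x^j)_j=\tfrac12(1-p_j),\qquad j\notin E.
$$
The quadratic term in (8) does no work. The map $\sigma$ fixes every component of $e^{\mathrm i\tau}x^j$, and its derivative at the $j$th component is the identity. Thus (6) gives
$$
\mathcal I(V)\ge\varepsilon\sum_{j\notin E}\Big(\frac{1-p_j}4-\frac1{16}\Big)\ge\frac\varepsilon{16}\,(3s-7\,\#E)\ge\frac{\varepsilon s}8 .
$$
Applying (9) to $V-\Psi$ proves 3 with $c_0=\varepsilon/4$. ∎

**Remark 9.** The function (8) satisfies the sensitivity hypotheses of both [1] and [2] with an exponential rate. The decay assumption of [1] holds on all of $\mathbb R^n$, because $\nabla_jV-x_j$ vanishes for $|x_j|\ge1$. For $i\ne j$, the gradient $\nabla_iV$ is independent of $x_j$ on $|x_j|\le\frac14$. Hence
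$$
|\nabla_iV(x)-\nabla_iV(x_{[s]\setminus\{j\}})|\le4\gamma(\operatorname{dist}(i,j)-1)\,|x_j|,
$$
which gives [2, Definition 2.1].

A range of order $\log(1/\eta)$ therefore approximates the values of $V$ within $\eta$ per agent. A gradient error below $c_0$ requires a range of at least $k/12$, which is at least a fixed fraction of the diameter.

## VI. EXAMPLES

### A. Integrator Agents

Let $V$ be given by (8), and put $q_j=\frac12|\nabla_jV|^2$. Then
$$
\tfrac18|x_j|^2\le q_j(x)\le\tfrac98|x_j|^2,
$$
and changing the states outside $\mathcal B_l(j)$ changes $q_j$ by at most $\frac32\gamma(l)$. These bounds do not depend on $s$.

**Proposition 10.** (a) The function $V$ is the optimal value function for the dynamics $\dot x_j=u_j$ and the stage costs $\frac12|u_j|^2+q_j(x)$. The optimal feedback is $u=-\nabla V$.

(b) The same $V$ and the same feedback arise from a nearest-neighbor OCP (1) on $\mathcal G_k$ with auxiliary controls. The dimensions of these controls and the cost weights depend on $s$.

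*Proof.* (a) If the cost $J$ is finite, then $x,\dot x\in L^2$, so $x(t)\to0$. Completing the square gives
$$
J=V(x_0)+\tfrac12\int_0^\infty|u+\nabla V(x)|^2\,dt .
$$
For $u=-\nabla V$, Theorem 8 yields $\frac d{dt}|x_j|^2\le-|x_j|^2$. This feedback has finite cost and is therefore optimal.

(b) By (8), the functions $\tilde q_j=q_j-\frac12|x_j|^2$ are globally Lipschitz, say with constant $L$. Give agent $j$ an additional control $v^j\in\mathbb R^n$ that does not enter the dynamics, and set
$$
P_j=|v^j_j-x_j|+\sum_{i\in\mathcal B_1(j)}|v^j-v^i|,
$$
$$
\ell_j=\tfrac12|u_j|^2+\tfrac12|x_j|^2+\tilde q_j(v^j)+Ls^2P_j.
$$
Since the graph is connected, $|v^j-x|\le s\sum_iP_i$. Hence the minimum of $\sum_j\ell_j$ over $v$ is attained at $v^j=x$ for all $j$. It equals the total stage cost in (a). ∎

Thus, for every $\Psi$ covered by Theorem 8, the feedback $-\nabla\Psi$ has a worst-case control error of at least $c_0$.

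### B. Shift-Invariant Interactions

Let $\mathcal A$ be a finite alphabet. A *cocycle* on $\mathcal A^\Gamma$ assigns a real number $\psi(x,y)$ to each pair of configurations differing at finitely many sites, such that
$$
\psi(x,y)+\psi(y,y')=\psi(x,y').
$$
It is *continuous* if, for each finite set of sites, it is continuous on the pairs that differ only there. A shift-invariant finite-range interaction is given by a function $\phi$ of finitely many sites. Its cocycle is
$$
\psi_\phi(x,y)=\sum_{g\in\Gamma}\big(\phi(y(g\,\cdot))-\phi(x(g\,\cdot))\big).
$$
Let $\|\psi\|_*$ be the supremum of $|\psi(x,y)|$ over pairs differing at one site. With $\mathbb Z^D$ in place of $\Gamma$, the $\psi_\phi$ are dense in this norm among continuous shift-invariant cocycles [6], [7, Section 5].

**Theorem 11.** For $\Gamma=SL_3(\mathbb F_2[T])$ and $\mathcal A=\{\pm1,\pm\mathrm i\}$, there is a continuous shift-invariant cocycle $\psi$ with $\|\psi-\psi_\phi\|_*\ge3/4$ for every shift-invariant finite-range interaction $\phi$.

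*Proof.* Repeat the construction of (7) on $\mathbb D^\Gamma$, without the quotient and the factor $\frac13$. Use one function from Lemma 3 for all cosets $gH$, and average over the identifications of each coset with $H$ by left translation. Each $W_r$ is then a shift-invariant formal sum of finite range, and its gradient satisfies (7) with the same bounds. With $r_0$ as in Theorem 8, the field
$$
F(x)=\mathrm i\,\pi(\mu_{r_0})x+\sum_{r\ge r_0}w^r(x)
$$
commutes with shifts, and its components are continuous in the product topology.

Up to an error that tends uniformly to zero as $N\to\infty$, $F$ equals
$$
\sum_{r_0\le r<N}\nabla W_r+\mathrm i\,\pi(\mu_N)x .
$$
Integrate this around a closed polygon that moves only finitely many sites. The gradients contribute zero, and so do the fixed sites in the last term. The remaining finitely many coefficients tend to zero, since $\max_h\mu_N(h)\le2^{-N-1}$. Hence $\psi(x,y)=\int_x^y\langle F,dx\rangle$ is independent of the path among such polygons, and defines a continuous shift-invariant cocycle.

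For $\xi\in\mathcal A$, draw $p$ uniformly from $[0,1]$. Given $p$, let each site independently take the value $\mathrm i\xi$ with probability $p$ and $\xi$ otherwise. Let $\mathcal J_\xi(\psi)$ be the expected value of $\psi$ when the identity site is changed from $\xi$ to $\mathrm i\xi$ in this environment.

For $\psi_\phi$, the conditional expectation given $p$ equals $\frac d{dp}\mathbb E_p\phi$, by the product rule and shift invariance. Thus $\mathcal J_\xi(\psi_\phi)$ is the difference of the values of $\phi$ at the constant configurations $\mathrm i\xi$ and $\xi$. It follows that $\sum_\xi\mathcal J_\xi(\psi_\phi)=0$.

For $\psi$, integrate along the segment from $\xi$ to $\mathrm i\xi$. Every site then has mean $(\xi+\mathrm i\xi)/2$, so the linear part of $F$ contributes
$$
\big\langle\mathrm i(\xi+\mathrm i\xi)/2,\ \mathrm i\xi-\xi\big\rangle=1 .
$$
The rest contributes at most $\sqrt2/8<1/4$ in absolute value. Therefore
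$$
4\|\psi-\psi_\phi\|_*\ge\sum_\xi\mathcal J_\xi(\psi-\psi_\phi)\ge3. \qquad\blacksquare
$$

## VII. CONCLUSION

Under Assumption 1, separable functions approximate gradients uniformly on grids of fixed dimension, on trees of bounded degree, and for quadratic $V$ on all graphs of bounded degree. For general $V$ and general graphs of bounded degree this fails, even with exponential decay. In our examples a uniformly accurate local feedback exists, but it cannot be obtained by differentiating a separable function of fixed order.

Our lower bound concerns the control of the worst agent and does not bound the closed-loop cost. We also leave open whether the obstruction occurs on graphs of large girth, or for nearest-neighbor problems whose data are uniform in the network size.
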